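# Optimal Decentralized Inference of Capability Types under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cooperative teams whose members must infer each other's computational capabilities from observed actions while holding value estimates that differ by up to $\epsilon$. Jin et al. (2023) proved that beliefs can be kept exactly consistent when $\epsilon=0$, and proposed tempered updates for $\epsilon>0$. Their tempered beliefs remain almost uniform forever under adversarial noise, and we show that their guarantee for stochastic noise is false.

We give updates that are both consistent and informative. For $N$ players and $K$ types, a deterministic rule discards a weaker type after a single action with loss $\Delta$, never overestimates a teammate, and keeps beliefs within $\epsilon\cdot O(\sqrt N/\Delta)^{K-1}$ of each other for all time. We prove a matching lower bound. For stochastic noise, we replace the claimed $t^{2/3}$ discrepancy by the optimal $\sqrt{t\log\log t}$. With public coins, we recover *exact* consistency under adversarial noise with probability $1-\delta$, and show that the smallest loss detectable over $T$ steps is then $\Theta(NK\epsilon\log T/\delta)$ for large $T$.

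## 1 Introduction

Autonomous agents that share a task seldom share a planner. One robot may search further ahead than another, and two robots that search equally far may still disagree slightly because they were trained separately. A robot that sees a surprising move must decide which difference caused it. Its teammates face the same decision, and their later behavior depends on how they make it.

Jin et al. (2023) formalized this problem of ad hoc teamwork using *capability type structures*, in which a stronger player can recover the belief of any weaker player from its own. Their main result, Theorem 4.2, says that noise-free updates preserve this structure. Their Theorems 4.4 and 4.5 give approximate versions under adversarial and stochastic noise. The obstacle in both versions is feedback: players with different beliefs score the same action differently, which pushes their beliefs further apart. Jin et al. damp the feedback with a temperature. In the adversarial case, this leaves the probabilities of any two types within a factor $e^{1/(6N)}$ of each other, whatever is observed.

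We remove the feedback by making the belief at level $c$ depend only on evidence about types *strictly below* $c$. An error can then be amplified once per level of the hierarchy, however long the game lasts. This yields consistent and informative beliefs under both kinds of noise, without shared randomness (Theorems 1 and 3), and the amplification is unavoidable (Theorem 2). With public coins, we extend the exact consistency theorem itself to adversarial noise, at a cost that is optimal in every parameter (Theorems 4 and 5). Throughout, players act greedily and send no messages.

## 2 Related Work

Type-based methods in ad hoc teamwork maintain a belief over candidate teammate policies (Albrecht et al., 2016; Mirsky et al., 2022). Recently, Tisnikar et al. (2026) estimated a partner's capabilities from the viewpoint of one controlled agent. The closest work to ours is Jin et al. (2023), where all players infer simultaneously. We adopt their model and their loss, and we know of no later work that sharpens their consistency theorems. Approximate versions of the public agent method of Nayyar et al. (2013) study the effect of compressing shared information (Kao and Subramanian, 2021; Liu and Zhang, 2023). Our players instead disagree about the values from which the shared belief is computed.

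Our updates use several known ideas. Preferring the first unrefuted hypothesis is identification by enumeration (Gold, 1967), and recursion on strictly lower levels is familiar from cognitive hierarchy models (Camerer et al., 2004). The $\sin^2$ profile that gives $\sqrt N$ in place of $N$ comes from Raz (2008) and Kindler et al. (2008). Shared random thresholds are standard in replicable learning (Impagliazzo et al., 2022). Its online version (Ahmadi et al., 2024) compares two samples from the same distributions, whereas our players' inputs may differ adversarially at every step. Paying only for the tests that fire is the principle of the sparse vector technique (Dwork et al., 2009).

Our lower bounds use chains of indistinguishable executions, as in coordinated attack (Halpern and Moses, 1990). The hard instance for public coins is a timed variant of the electronic mail game (Rubinstein, 1989), with interlaced sequences like those of Kalton (2007). Cohen et al. (2024) prove a related $\Omega(\log T)$ bound for differentially private threshold monitoring. Their nested time windows suggested our geometric time scales, although our proof does not use their theorem.

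## 3 Background and Setting

There are $N\ge2$ players and $K\ge2$ ordered capability types. Write $[c]=\{1,\dots,c\}$. Player $j$ privately knows its type $c_j\in[K]$. At each step $t=1,2,\dots$, one player $i(t)$ takes an action $a(t)$ from a finite set $\mathcal A$. Everyone observes $i(t)$ and $a(t)$.

### 3.1 Planning with Noisy Values

At step $t$, player $j$ holds a private table $Q^j_t:[c_j]^N\times\mathcal A\to[0,1]$. The entry $Q^j_t(C,a)$ is its estimate of $\mathbb E[r+\gamma V^C(s')\mid a]$, the value of action $a$ if the team's types are $C$. The range $[0,1]$ is a normalization, which the proofs of Jin et al. also use. Their noise assumption becomes

$$|Q^j_t(C,a)-Q^k_t(C,a)|\le\epsilon\quad\text{whenever both entries exist.}\tag{1}$$

Unless stated otherwise, an adaptive adversary chooses the actors and tables subject to (1). Our lower bounds also concern this model, so they do not require the tables to satisfy a Bellman equation.

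After $t$ steps, player $j$ holds a **belief** $\phi^j(t)$. This is a distribution on $[c_j]^N$, whose $i$-th marginal we denote by $P^j_i$. The **reduction** $\phi{\downarrow_c}$ is the law of $\min(C,c)$, taken coordinatewise, for $C\sim\phi$. It expresses the best-effort convention of Jin et al., under which a player treats stronger teammates as its equals. The **intervention** $\phi_{[i=c]}$ overwrites coordinate $i$ with $c$.

For a table $Q$, distribution $\psi$ and action $a$, let

$$L(Q,\psi,a)=\max_{a'}\mathbb E_{C\sim\psi}Q(C,a')-\mathbb E_{C\sim\psi}Q(C,a).$$

Player $j$ assigns each type $c\le c_j$ the **loss**

$$\ell^j_t(c)=L\big(Q^j_t,\ (\phi^j(t-1){\downarrow_c})_{[i(t)=c]},\ a(t)\big).\tag{2}$$

The actor $i=i(t)$ plays greedily, meaning that $\ell^i_t(c_i)=0$. Ties may be broken arbitrarily.

### 3.2 Consistent and Correct Beliefs

An **update rule** computes a player's belief from its index, its type, its own tables, and the public actors and actions. A rule is **local** if its beliefs are product distributions and $P^j_i$ changes only when $i$ acts, as in the noise-free update of Jin et al.

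**Definition.** Beliefs are **$\eta$-consistent** if, at every time,

$$d_{TV}(\phi^j{\downarrow_c},\phi^k{\downarrow_c})\le\eta\qquad\text{for all }j,k\text{ and }c\le\min(c_j,c_k).$$

They are **$\Delta$-correct** if, at every time $t$ and for all $i,j$:

- **(C1)** $P^j_i(c)=0$ for every $c>c_i$.
- **(C2)** $P^j_i(c)=0$ for every $c<c_j$ such that $\ell^j_s(c)\ge\Delta$ at some step $s\le t$ with $i(s)=i$.

Beliefs are $0$-consistent exactly when they form a capability type structure for the reductions above.

Correctness says that $P^j_i$ is supported on the best-effort type $\min(c_i,c_j)$ and on weaker types that explain *every* action of $i$ to within $\Delta$. Once each weaker type has failed to do so a single time, $P^j_i$ remains the point mass at $\min(c_i,c_j)$.

## 4 Capability Inference with Noise

This section presents one construction of beliefs and three ways to update it. The proofs appear in Appendix A.

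### 4.1 Ladder Beliefs

Player $j$ keeps a real score $x^j_i[c]$ for each player $i$ and each type $c<c_j$. Set

$$\theta^j_i[c]=\tfrac\pi2\min\{1,\max\{0,x^j_i[c]\}\}.$$

Take independent bits $Z_{i,c}$ with $\Pr(Z_{i,c}=1)=\sin^2\theta^j_i[c]$. Let $C[i]$ be the least $c<c_j$ with $Z_{i,c}=0$, or $c_j$ if there is none. The **ladder belief** is the law of $C$. It is a product distribution whose marginals can be computed in $O(NK)$ operations, without sampling.

If $x^j_i[c]\ge1$, then type $c$ receives no mass. If $x^j_i[c]\le0$, then no type above $c$ receives mass. Most importantly, $\phi^j{\downarrow_c}$ depends only on the scores of types below $c$.

For a resolution $\Delta\in(0,1]$, we write

$$\kappa=1+2\pi\sqrt N/\Delta.$$

### 4.2 Adversarial Noise

Let $B^j_i[c]$ be the largest loss $\ell^j_s(c)$ over the steps at which $i$ has acted so far, and $0$ initially. Player $j$ uses the ladder belief with scores

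$$x^j_i[c]=2B^j_i[c]/\Delta-1.\tag{3}$$

This rule is deterministic and local, and it does not need to know $\epsilon$.

**Theorem 1 (Consistency and correctness, adversarial noise).** *Let $\eta=\epsilon(\kappa^{K-1}-1)$. In every execution, rule (3) is $\eta$-consistent. If $\eta\le1$, it is also $\Delta$-correct.*

For fixed $N,K,\Delta$, the discrepancy is $O(\epsilon)$ at all times, as it is for tempered beliefs. The constant is larger, but the next theorem shows that correctness forces it to be.

**Theorem 2 (Lower bound, deterministic rules).** *Let $N\ge3$, $\epsilon>0$ and $0\le\eta<\Delta\le1/4$. Suppose a deterministic rule is $\eta$-consistent and $\Delta$-correct in every execution with two actions. Then*

$$\eta\ge\epsilon\Big(\frac1{8\Delta}\Big)^{K-1}.$$

*If the rule is local, then*

$$\eta\ge\epsilon\Big(\frac{\sqrt N}{64\Delta}\Big)^{K-1}.$$

Thus, for small $\epsilon$, the optimal amplification per level among local rules is $\Theta(\sqrt N/\Delta)$. No deterministic rule improves the exponent $K-1$, and none is both correct and exactly consistent.

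### 4.3 Stochastic Noise

Suppose now that, after $a(t)$ is announced, each player evaluates its table afresh and uses the new table in (2). We make two assumptions:

- Conditional on the past and on $a(t)$, any two new tables have the same law on their shared entries.
- Bound (1) holds among the new tables and the table from which the actor chose $a(t)$.

Both hold if every evaluation is a common table plus iid errors in $[-\epsilon/2,\epsilon/2]$.

Here we keep the statistic of Jin et al., the cumulative loss

$$B^j_i[c]=\sum_{s\le t:\,i(s)=i}\ell^j_s(c).$$

Fix $\delta\in(0,1)$. Scores start at $0$, and for $t\ge1$ they are

$$x^j_i[c]=\frac{B^j_i[c]-2\epsilon t-\kappa^{c-1}g(t)}{\Delta t},\qquad g(t)=4\epsilon\sqrt{t\ln\frac{4N^3K(\log_2 2t)^2}{\delta}}.\tag{4}$$

**Theorem 3 (Consistency and correctness, stochastic noise).** *Under rule (4), with probability at least $1-\delta$, condition (C1) holds at all times, and for all $t\ge1$, all $i,j,k$ and all $c\le\min(c_j,c_k)$,*

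$$|B^j_i[c]-B^k_i[c]|\le\kappa^{c-1}g(t),\qquad d_{TV}(\phi^j{\downarrow_c},\phi^k{\downarrow_c})\le(\kappa^{c-1}-1)\frac{g(t)}{4t}.$$

*Moreover, $P^j_i(c)=0$ whenever $c<c_j$ and $B^j_i[c]/t\ge\Delta+2\epsilon+\kappa^{c-1}g(t)/t$.*

No smallness of $\epsilon$ is required, and the players' beliefs merge as $t\to\infty$. The growth rate $\sqrt{t\log\log t}$ is optimal for this statistic. At $c=1$ the loss does not depend on beliefs, so the discrepancy can be a nondegenerate random walk, to which the law of the iterated logarithm applies. This happens for player 1 in the proof of Proposition 6.

### 4.4 Exact Type Structures with Public Coins

We return to adversarial noise and give the players shared independent variables $U_1,U_2,\dots$, each uniform on $[0,1)$. The actor, tables and action at step $t$ may depend on $U_1,\dots,U_{t-1}$, but not on $U_t$ or later coins.

Player $j$ keeps a flag $B^j_i[c]\in\{0,1\}$ for each $i$ and each $c\le c_j$, initially $1$. With $\lambda=4NK\epsilon/\delta$ and $i=i(t)$, it updates

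$$B^j_i[c]\leftarrow B^j_i[c]\cdot\mathbf 1\big\{\ell^j_t(c)\le2\epsilon+\lambda\ln(1+t^2U_t)\big\}.\tag{5}$$

It uses the ladder belief with scores $1-B^j_i[c]$. At $\epsilon=0$, equation (5) is the noise-free update of Jin et al. without its tie-breaking factor.

**Theorem 4 (Exact consistency, adversarial noise).** *Let $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold at all times and for all $i,j,k$:*

1. *$B^j_i[c]=B^k_i[c]$ for all $c\le\min(c_j,c_k)$.*
2. *$B^j_i[c_i]=1$ whenever $c_i\le c_j$.*

*On this event, the beliefs are $0$-consistent forever. For every $T$, they are $\Delta_T$-correct during the first $T$ steps, where*

$$\Delta_T=2\epsilon+\frac{4NK\epsilon}{\delta}\ln(1+T^2).$$

Public coins therefore replace the exponential dependence on $K$ by a linear one. The resulting bound is tight.

**Theorem 5 (Lower bound, public coins).** *Let $M=(N-1)(K-1)$, $T\ge320M$, $\epsilon>0$, $0<\delta\le1/16$ and $0<\Delta\le1$. Consider a rule that may use public and private coins. Suppose that, for all types and every fixed sequence of actors and two-action tables satisfying (1), it is $0$-consistent and $\Delta$-correct for $T$ steps with probability at least $1-\delta$. Then*

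$$\Delta\ge\frac{M\epsilon}{8\delta}\Big\lfloor\log_{64}\frac{T}{5M}\Big\rfloor.$$

Since $M\ge NK/4$, Theorems 4 and 5 agree up to an absolute constant whenever $T\ge(320M)^2$, $\delta\le1/16$ and $\Delta_T\le1$.

## 5 Comparison with Tempered Beliefs

The tempered rule of Jin et al. accumulates losses. Its belief at level $c$ is the product of the marginals $P^j_i(c')\propto\exp(-B^j_i[c']/T(t))$ on $[c]$, for a temperature $T(t)$. We read the intervention in their Equation (15) as applying to the actor, as it does in their Equation (6).

Their Theorem 4.4 takes $T(t)=6tN$. Their Theorem 4.5 takes $T(t)=\sqrt d\,t^{2/3}$ and asserts that, with high probability, cumulative losses differ by $O(t^{2/3})$ at all times.

**Proposition 6 (Limits of tempering).**

*(a) If $T(t)=6tN$, then $P^j_i(c)/P^j_i(c')\le e^{1/(6N)}$ for all $c,c'\le c_j$ at all times.*

*(b) For each $\epsilon\in(0,1/8]$, there is an instance with $N=4$, $K=2$ and iid errors such that, for all constants $d,A>0$, the temperature $T(t)=\sqrt d\,t^{2/3}$ gives*

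$$\Pr\big(|B^3_2[2]-B^4_2[2]|\le At^{2/3}\big)\to0\qquad(t\to\infty).$$

Part (b) refutes their Theorem 4.5. Its proof applies Hoeffding's inequality to losses that depend on earlier noise through the beliefs. In our instance, that dependence produces a discrepancy of order $t^{5/6}$. Theorem 3 covers the same instance.

## 6 Conclusion

Capability type structures can be maintained under noise while the players learn. Testing only strictly weaker types gives approximate consistency without shared randomness, and public coins give exact consistency. The adversarial guarantees have matching lower bounds, and the stochastic guarantee has the optimal dependence on time.

Our beliefs favor the weakest plausible type, so they are not Bayesian posteriors under a uniform prior. We leave open whether a non-local deterministic rule can avoid the factor $\sqrt N$ at each level.

## A Deferred Proofs

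We begin with two stability estimates.

**Lemma 7.** *If $Q,Q'$ take values in $[0,1]$ and differ entrywise by at most $\epsilon$, then*

$$|L(Q,\psi,a)-L(Q',\psi',a)|\le2\epsilon+2d_{TV}(\psi,\psi').$$

*In particular, with beliefs taken before step $t$,*

$$|\ell^j_t(c)-\ell^k_t(c)|\le2\epsilon+2d_{TV}(\phi^j{\downarrow_c},\phi^k{\downarrow_c}).$$

*Proof.* For each action, the two expected values differ by at most $\epsilon+d_{TV}(\psi,\psi')$. Their maxima therefore differ by at most the same amount. The second claim follows because overwriting a coordinate cannot increase total variation distance. ∎

**Lemma 8.** *Let $c\le\min(c_j,c_k)$. If $|x^j_i[c']-x^k_i[c']|\le u_{c'}$ for all $i$ and all $c'<c$, then the ladder beliefs satisfy*

$$d_{TV}(\phi^j{\downarrow_c},\phi^k{\downarrow_c})\le\frac{\pi\sqrt N}{2}\sum_{c'<c}u_{c'}.$$

*Proof.* For both players, $\min(C,c)$ is the same function of the bits $(Z_{i,c'})_{i\in[N],\,c'<c}$. It suffices to compare the two laws $\mu,\nu$ of these bits.

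Let $\alpha_{i,c'}=\theta^j_i[c']-\theta^k_i[c']$. By independence and the cosine subtraction formula,

$$\rho:=\sum_z\sqrt{\mu(z)\nu(z)}=\prod_{i,c'}\cos\alpha_{i,c'}.$$

Applying Cauchy–Schwarz to $|\mu-\nu|=|\sqrt\mu-\sqrt\nu|(\sqrt\mu+\sqrt\nu)$ gives $d_{TV}(\mu,\nu)^2\le1-\rho^2$. Finally,

$$1-\rho^2\le\sum_{i,c'}\sin^2\alpha_{i,c'}\le\frac{\pi^2N}{4}\sum_{c'<c}u_{c'}^2\le\frac{\pi^2N}{4}\Big(\sum_{c'<c}u_{c'}\Big)^2.\qquad∎$$

### Proof of Theorem 1

We show by induction on $c$ that, at all times and for all players $j,k$ of type at least $c$,

$$d_{TV}(\phi^j{\downarrow_c},\phi^k{\downarrow_c})\le\epsilon(\kappa^{c-1}-1).\tag{6}$$

For $c=1$, both reductions are the same point mass. Suppose (6) holds at every level $c'<c$. Lemma 7 gives

$$|\ell^j_t(c')-\ell^k_t(c')|\le2\epsilon\kappa^{c'-1}\quad\text{for all }t.\tag{7}$$

Taking maxima over the same set of steps preserves this bound. Hence the scores at level $c'$ differ by at most $4\epsilon\kappa^{c'-1}/\Delta$. By Lemma 8, the distance at level $c$ is at most

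$$\frac{2\pi\sqrt N}{\Delta}\,\epsilon\sum_{c'<c}\kappa^{c'-1}=\epsilon(\kappa^{c-1}-1).$$

This proves (6), and with it consistency.

Condition (C2) holds because $B^j_i[c]\ge\Delta$ implies $x^j_i[c]\ge1$.

Condition (C1) is automatic when $c_i\ge c_j$, so let $c_i<c_j$. Since $\ell^i_t(c_i)=0$ whenever $i$ acts, (7) with $k=i$ gives $B^j_i[c_i]\le2\epsilon\kappa^{K-2}$. From $1\ge\eta\ge\epsilon\kappa^{K-2}(\kappa-1)$ we obtain

$$2\epsilon\kappa^{K-2}\le\frac{\Delta}{\pi\sqrt N}\le\frac\Delta2.$$

Thus $x^j_i[c_i]\le0$, and no type above $c_i$ receives mass. ∎

### Proof of Theorem 2

**Probes.** Let $\mathcal A=\{0,1\}$. We describe a table by its *advantage* $D:[K]^N\to[-1,1]$, setting

$$Q(C,1)=\frac{1+D(C)}2,\qquad Q(C,0)=\frac{1-D(C)}2.$$

Each player receives the restriction to its feasible assignments. The loss of action $0$ is the positive part of the expected advantage.

For $c<K$ and $f:[c]^N\to[-1,1]$, the **probe** $(i,c,f)$ is a step with actor $i$ and

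$$D(C)=\begin{cases}1,&C[i]<c,\\ f(\min(C,c)),&C[i]=c,\\ -1,&C[i]>c.\end{cases}$$

An actor of type above $c$ must play $0$. When $0$ is played, every type below $c$ has loss $1$.

**The executions.** Set $n=1$ for the first bound and $n=\lfloor(N-1)/2\rfloor\ge N/4$ for the second. Choose disjoint groups $G_0,G_1$ of $n$ players, neither containing player 1. Let

$$r_1=\max\{1,\lfloor\sqrt n/2\rfloor\},\qquad r_2=\lfloor1/(4\Delta)\rfloor,\qquad R=r_1r_2.$$

We have $r_1\ge\max\{1,\sqrt n/4\}$ and $r_2\ge1/(8\Delta)$. It therefore suffices to prove $\eta\ge\epsilon R^{K-1}$.

Play runs in phases $c=1,\dots,K-1$. In phase $c$, each $i\in G_{c\bmod2}$ acts once in the probe $(i,c,f_c)$, while the other group is idle. The function $f_1$ is a constant $s\in[-\Delta,\Delta]$, which may differ between players. The later functions are common to all players and do not depend on $s$. Write $\phi_s$ for the belief of player 1 when it has type $K$, has parameter $s$, and has seen only action $0$.

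We construct the functions $f_c$ together with nested intervals $[a_c,b_c]$ of length $2\Delta/R^{c-1}$. Each $f_c$ will depend only on coordinates in the idle group and satisfy $\max f_c-\min f_c\le1$. Before every step of phase $c$, we will have

$$\mathbb E_{\phi_{a_c}\downarrow_c}f_c\le-\Delta,\qquad\mathbb E_{\phi_{b_c}\downarrow_c}f_c\ge\Delta.\tag{8}$$

For $c=1$, take $[a_1,b_1]=[-\Delta,\Delta]$.

**The endpoint beliefs are forced.** Assume (8), and let $i\in G:=G_{c\bmod2}$.

First give every player type $K$ and parameter $b_c$. All actions are $0$. At $i$'s step, player 1 assigns loss at least $\Delta$ to every type up to $c$. By (C2), $C[i]>c$ almost surely under $\phi_{b_c}$ after that step.

Next give every player parameter $a_c$, give $i$ type $c$, and give the others type $K$. All actions before $i$'s step in phase $c$ are $0$, so player 1 holds $\phi_{a_c}$. By consistency and (8), the expected advantage computed by $i$ is at most $-\Delta+\eta<0$. So $i$ also plays $0$. By (C1), $C[i]\le c$ almost surely under $\phi_{a_c}$ after that step.

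Both conclusions persist to the end of the phase, trivially if $n=1$ and by locality otherwise. At that time, the count

$$Y=|\{i\in G:C[i]>c\}|$$

equals $0$ under $\phi_{a_c}$ and $n$ under $\phi_{b_c}$.

**Shrinking the interval.** Divide $[a_c,b_c]$ into $r_1$ equal pieces. We claim that, for some event $E=\{Y\ge h\}$, the probability $\phi_s(E)$ at the end of the phase increases by at least $1/2$ between the endpoints of one piece.

If $r_1=1$, take $h=1$. Otherwise the mean of $Y$ increases by at least $n/r_1\ge2\sqrt n$ across some piece. The beliefs are product distributions, so $\operatorname{Var}Y\le n/4$. Take $h$ halfway between the two means. Chebyshev's inequality gives probability at most $1/4$ at the left endpoint and at least $3/4$ at the right, proving the claim.

Divide that piece into $r_2$ equal parts. Across one of them, which we call $[a_{c+1},b_{c+1}]$, the probability of $E$ increases by at least $1/(2r_2)\ge2\Delta$. Set

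$$f_{c+1}=\mathbf 1_E-\tfrac12\big(\phi_{a_{c+1}}(E)+\phi_{b_{c+1}}(E)\big).$$

The event $E$ is unaffected by capping types at $c+1$. It depends only on $G$, which is idle in phase $c+1$. Hence (8) holds before each step of that phase, again trivially if $n=1$ and by locality otherwise.

**Conclusion.** After the last phase, $d_{TV}(\phi_{a_K},\phi_{b_K})\ge2\Delta$.

Suppose $|s-s'|\le4\epsilon$. Give everyone type $K$, give player 1 either $s$ or $s'$, and give all others $(s+s')/2$. Both executions satisfy (1), and player 2 has the same belief in both. Therefore $d_{TV}(\phi_s,\phi_{s'})\le2\eta$.

With $q=\lceil(b_K-a_K)/(4\epsilon)\rceil$, the triangle inequality gives $\Delta\le\eta q$. Since $\eta<\Delta$, we have $q\ge2$, and so

$$q\le\frac{b_K-a_K}{2\epsilon}=\frac{\Delta}{\epsilon R^{K-1}}.$$

Thus $\eta\ge\epsilon R^{K-1}$. ∎

### Proof of Theorem 3

Fix $i,j,k$ and $c\le\min(c_j,c_k)$. Let $\tilde Q^j_s$ be the fresh table at step $s$, and let $\psi_s=(\phi^j(s-1){\downarrow_c})_{[i=c]}$. Define

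$$X_s=\mathbf 1\{i(s)=i\}\big(L(\tilde Q^j_s,\psi_s,a(s))-L(\tilde Q^k_s,\psi_s,a(s))\big).$$

Both terms use the *same* belief and action, which are determined before the fresh tables are drawn. Thus $(X_s)$ is a martingale difference sequence, and $|X_s|\le2\epsilon$ by Lemma 7.

For each integer $r\ge1$, the maximal Azuma–Hoeffding inequality gives

$$\Pr\Big(\max_{t\le2^r}\Big|\sum_{s\le t}X_s\Big|>g(2^{r-1})\Big)\le2\exp\Big(-\frac{g(2^{r-1})^2}{8\epsilon^2\,2^r}\Big)=\frac{\delta}{2N^3Kr^2}.$$

(If $\epsilon=0$, the sums vanish identically.) Take a union bound over $r$ and the at most $N^3K$ choices of $(i,j,k,c)$. Since $g$ is increasing, with probability at least $1-\delta$ all these sums satisfy $|\sum_{s\le t}X_s|\le g(t)$ for every $t$. We work on this event.

We prove the two displayed bounds of the theorem by induction on $c$. Let $e_c(t)$ be the largest distance $d_{TV}(\phi^j{\downarrow_c},\phi^k{\downarrow_c})$ at time $t$. We have $e_c(0)=0$.

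Suppose the bound on cumulative losses holds at all levels $c'<c$, which is vacuous for $c=1$. Lemma 8 with $u_{c'}=\kappa^{c'-1}g(t)/(\Delta t)$ gives

$$e_c(t)\le(\kappa^{c-1}-1)\frac{g(t)}{4t}.$$

Since $g(s)/\sqrt s$ is nondecreasing, $\sum_{s\le t}g(s)/s\le2g(t)$. Therefore

$$2\sum_{s\le t}e_c(s-1)\le(\kappa^{c-1}-1)g(t).\tag{9}$$

When $i(s)=i$, Lemma 7 applied to the single table $\tilde Q^k_s$ gives

$$|\ell^j_s(c)-\ell^k_s(c)-X_s|\le2e_c(s-1).$$

Summing and using (9) yields $|B^j_i[c]-B^k_i[c]|\le\kappa^{c-1}g(t)$. This completes the induction.

For (C1), let $c_i<c_j$. The actor has loss zero under its own belief and the table from which it chose its action. Lemma 7 gives $\ell^j_s(c_i)\le2\epsilon+2e_{c_i}(s-1)$ whenever $i$ acts. By (9),

$$B^j_i[c_i]\le2\epsilon t+\kappa^{c_i-1}g(t),$$

so $x^j_i[c_i]\le0$.

The last assertion of the theorem holds because its hypothesis says that $x^j_i[c]\ge1$. ∎

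### Proof of Theorem 4

Let $A_t$ be the event that the flags agree, in the sense of item 1, after each of the first $t$ steps.

On $A_{t-1}$, the beliefs before step $t$ are $0$-consistent. By Lemma 7, any two players' losses for the same type then differ by at most $2\epsilon$. In particular, the actor's true type has loss at most $2\epsilon$ for every player able to evaluate it, so its flag is not cleared. It therefore suffices to bound the probability that some $A_t$ fails.

A player with loss $\ell$ clears a flag at step $t$ with probability

$$h_t(\ell)=\min\Big\{1,\max\Big\{0,\frac{e^{(\ell-2\epsilon)/\lambda}-1}{t^2}\Big\}\Big\}.$$

The function $\ln(h_t(\ell)+t^{-2})$ is an affine function of slope $1/\lambda$, clipped to an interval. Hence, for $\ell^-\le\ell^+\le\ell^-+2\epsilon$,

$$h_t(\ell^+)-h_t(\ell^-)\le(1-e^{-2\epsilon/\lambda})\big(h_t(\ell^+)+t^{-2}\big)\le\frac{2\epsilon}\lambda\big(h_t(\ell^+)+t^{-2}\big).\tag{10}$$

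For $c\le\max_jc_j$, let $F_{t,c}$ be the event that:

- $A_{t-1}$ holds;
- the common flag of $(i(t),c)$ is $1$ before step $t$; and
- some player clears that flag at step $t$.

Let $S_{t,c}\subseteq F_{t,c}$ be the event that, in addition, some player of type at least $c$ does not clear it.

Condition on everything preceding $U_t$, and suppose the first two conditions hold. Let $\ell^+$ and $\ell^-$ be the largest and smallest of the players' losses for type $c$. All players use the same threshold. So $F_{t,c}$ has conditional probability $h_t(\ell^+)$, and $S_{t,c}$ has conditional probability $h_t(\ell^+)-h_t(\ell^-)$. By (10),

$$\Pr(S_{t,c})\le\frac{2\epsilon}\lambda\big(\Pr(F_{t,c})+t^{-2}\big).$$

For each pair $(i,c)$, the event $F_{t,c}$ occurs at most once among the steps with $i(t)=i$. Indeed, afterwards either agreement has failed or the common flag is $0$. Thus $\sum_{t,c}\Pr(F_{t,c})\le NK$.

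A first failure of agreement requires some $S_{t,c}$ to occur, and

$$\sum_{t,c}\Pr(S_{t,c})\le\frac{2\epsilon}\lambda\Big(NK+\frac{\pi^2}6K\Big)\le\frac{4NK\epsilon}\lambda=\delta.$$

This proves items 1 and 2, which imply $0$-consistency and (C1). For $t\le T$, the threshold in (5) is strictly below $\Delta_T$, which gives (C2). ∎

The proof of Theorem 5 needs one more lemma. It shows that two observers of nearly identical sequences cannot reliably stop together. A *stopping rule* maps sequences $z$ of length $H$ to $[H]\cup\{\infty\}$, in such a way that whether $\tau(z)=t$ depends only on $z_1,\dots,z_t$.

**Lemma 9.** *Let $m\ge1$ be an integer and $H=5\cdot64^m$. There is a random pair $x,y\in\{0,\dots,m\}^H$ with $\|x-y\|_\infty\le1$ and the following property. Let $\sigma=\min\{t:x_t=m\}$, with $\min\emptyset=\infty$. Every stopping rule with $\tau(0,\dots,0)=\infty$ satisfies*

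$$\Pr\big(\tau(x)=\tau(y)\le\sigma\big)\le\tfrac12.$$

*Proof.* Let $(X_t)$ be a Markov chain on $\{0,\dots,2m\}$ with $X_0=0$. From $h<2m$, it moves to $h+1$ with probability $p_h=8^{h-2m}$ and otherwise stays. State $2m$ is absorbing. Put

$$x_t=\lceil X_t/2\rceil,\qquad y_t=\lfloor X_t/2\rfloor.$$

The expected time to reach $2m-1$ is at most $\frac87\,64^m$. By Markov's inequality, $\Pr(\sigma=\infty)\le8/35<1/4$.

Suppose $\tau(x)=\tau(y)=t\le\sigma<\infty$. Then $X_t\le2m-1$. Also $X_t\ge1$, because $\tau$ does not stop on zeros. If $X_t$ is even, it is the upper of the two states compatible with $x_t$. If it is odd, it is the upper of the two states compatible with $y_t$.

Condition on the first $t$ terms of just one of the two sequences. Suppose the compatible states are $h-1$ and $h$, with $1\le h\le2m-1$. These terms determine the time $t-u$ at which the chain entered $h-1$. Write $p=p_{h-1}$, so that $p_h=8p$. By the Markov property, the conditional probabilities of $X_t=h-1$ and $X_t=h$ are proportional to

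$$(1-p)^u\qquad\text{and}\qquad\sum_{v=1}^u(1-p)^{v-1}p\,(1-8p)^{u-v}=\frac{(1-p)^u-(1-8p)^u}{7}.$$

So the upper state has conditional probability at most $1/8$.

The event that $\tau$ stops on this sequence at time $t$ is determined by the terms on which we conditioned. Summing over $t$, each of the two parity cases has probability at most $1/8$. The total is at most $\frac14+\frac18+\frac18=\frac12$. ∎

### Proof of Theorem 5

Let $m=\lfloor\log_{64}(T/(5M))\rfloor\ge1$ and $H=5\cdot64^m$, so that $MH\le T$. Let $r$ be the least even integer with $r\ge\Delta/(m\epsilon)$.

**The executions.** Give all players type $K$. Use one block of $H$ steps for each pair $(i,c)\in\{2,\dots,N\}\times[K-1]$, in nondecreasing order of $c$. Fill any remaining steps arbitrarily.

We use the probes from the proof of Theorem 2. A player has *input* $z\in[0,m]^H$ in block $(i,c)$ if its $t$-th table in that block comes from the probe $(i,c,f)$ with

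$$f\equiv\Delta(2z_t/m-1).$$

All actions are $0$, whatever the inputs.

Independently for each block, draw $(x,y)$ from Lemma 9 and set

$$z^l=x+\frac lr(y-x),\qquad l=0,\dots,r.$$

Then draw $l$ uniformly from $[r]$. Of $z^{l-1}$ and $z^l$, give player 1 the one with even index and give everyone else the other. The players' tables differ by at most $\Delta/(mr)\le\epsilon$.

These choices are independent of the rule's coins. Hence the probability of any *failure*, meaning a violation of $0$-consistency or $\Delta$-correctness, is at most $\delta$.

**Stopping rules.** Fix a block $(i,c)$. Let $\omega$ consist of all the rule's coins and all inputs in earlier blocks. For $j\in\{1,2\}$, let $\tau_j(z)$ be the first step of the block after which player $j$, on input $z$, gives positive probability to $C[i]>c$. Set $\tau_j(z)=\infty$ if there is no such step. Given $\omega$, these are deterministic stopping rules.

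We claim that

$$\Pr_\omega\big(\tau_1(0,\dots,0)<\infty\big)\le\delta.\tag{11}$$

To see this, change the type of $i$ to $c$, keep the earlier inputs, and give everyone the zero input in this block. Player $i$ sees advantage $-1$ in its earlier blocks and $-\Delta$ in this one, so it still always plays $0$. Player 1 therefore sees exactly what it would see if $i$ had type $K$. Stopping now violates (C1), which proves (11).

**Each block risks a failure.** Call $\omega$ *good* if no failure precedes the block and $\tau_1(0,\dots,0)=\infty$. By (11), $\omega$ is good with probability at least $1-2\delta$.

Fix a good $\omega$ and a pair $(x,y)$. Suppose that none of the $r$ choices of $l$ causes a failure in the block. Exact consistency gives

$$\tau_1(x)=\tau_1(z^0)=\tau_2(z^1)=\tau_1(z^2)=\dots=\tau_1(z^r)=\tau_1(y).$$

For $l=1$, player 1 has input $x$. If $\sigma<\infty$, then at step $\sigma$ it assigns loss at least $\Delta$ to every type up to $c$. So (C2) gives $\tau_1(x)\le\sigma$, which also holds trivially if $\sigma=\infty$.

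By Lemma 9, these conclusions hold with probability at most $1/2$ over $(x,y)$. Thus, with probability at least $1/2$, some choice of $l$ causes a failure. The first failure therefore occurs in this block with probability at least

$$(1-2\delta)\cdot\frac12\cdot\frac1r\ge\frac1{4r}.$$

These events are disjoint for different blocks, so $\delta\ge M/(4r)$. In particular $r\ge4$, and

$$\frac{\Delta}{m\epsilon}>r-2\ge\frac r2\ge\frac{M}{8\delta}.\qquad∎$$

### Proof of Proposition 6

Part (a) follows from $0\le B^j_i[c]\le t$.

For (b), let players 1 and 2 have type 1 and act alternately. Players 3 and 4 have type 2 and never act, so the marginals concerning them stay uniform. Every evaluation adds independent errors, uniform on $[-\epsilon/2,\epsilon/2]$, to the entries of a common table. In the notation of the proof of Theorem 2, that table has the following advantage:

- On player 1's turns, $D(C)=0$ if $C[1]=1$, and $D(C)=\beta$ otherwise. We choose $\beta\in[0,\epsilon]$ below.
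- On player 2's turns, $D(C)=-1/2$ if $C[2]=1$, and $D(C)=C[1]/4$ otherwise.

All noisy entries lie in $[0,1]$. Let $j\in\{3,4\}$. Implied constants below may depend on $d$ and $\epsilon$.

**Player 2's turns.** Player 2 always plays $0$. Hence $\ell^j(1)=0$ and

$$\ell^j(2)=\frac{1+P^j_1(2)}4+\xi^j\ge\frac18,\tag{12}$$

where the terms $\xi^j$ are martingale differences bounded by $\epsilon$. It follows that $P^j_2(2)\le\exp(-\Omega(t^{1/3}))$, which is summable over $t$.

**Player 1's turns.** Player 1's actions are independent fair coins. Let $Y^j_n$ be the value that $\ell^j(1)-\ell^j(2)$ would take on its $n$-th turn if $P^j_2(2)$ were $0$. The pairs $(Y^3_n,Y^4_n)$ are iid and bounded, and

$$\mathbb EY^j_n=\tfrac12\big(\mathbb E|W|-\mathbb E|\beta+\bar W|\big).$$

Here $W$ is the difference of two independent errors, and $\bar W$ is the average of four independent copies of $W$.

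This mean is nonnegative at $\beta=0$, by convexity. It is nonpositive at $\beta=\epsilon$, since $\mathbb E|\epsilon+\bar W|=\epsilon\ge\mathbb E|W|$. By continuity, we can choose $\beta$ so that the mean is zero. Given the action, $Y^3_n$ and $Y^4_n$ are independent and nonconstant, so their difference has positive variance.

**The discrepancy.** Put $S^j_n=\sum_{v\le n}Y^j_v$. By Lemma 7 and the summability above, after player 1's $n$-th turn,

$$B^j_1[1]-B^j_1[2]=S^j_n+O(1).$$

Let $T_n=\Theta(n^{2/3})$ be the temperature in use on player 2's $n$-th turn. We have $(1+e^{-z})^{-1}=\frac12+\frac z4+O(|z|^3)$ uniformly in $z$, and $\mathbb E|S^j_n|^3=O(n^{3/2})$. On that turn, therefore,

$$P^j_1(2)=\frac12+\frac{S^j_n}{4T_n}+\zeta^j_n,\qquad\mathbb E|\zeta^j_n|=O(n^{-1/2}).$$

Summing (12) over the first $n$ turns of player 2 gives

$$B^3_2[2]-B^4_2[2]=\frac1{16}\sum_{v=1}^nw_{v,n}\,(Y^3_v-Y^4_v)+\Xi_n,$$

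where $w_{v,n}=\sum_{u=v}^n1/T_u$ and $\mathbb E|\Xi_n|=O(\sqrt n)$.

The weights satisfy $\max_vw_{v,n}=O(n^{1/3})$ and $\sum_vw_{v,n}^2=\Theta(n^{5/3})$. By the Lindeberg central limit theorem, the discrepancy divided by a deterministic factor of order $n^{5/6}$ converges in law to a standard normal. Since $t^{2/3}=o(n^{5/6})$, the probability in (b) tends to zero. ∎
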